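\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Convergence Proof, and a Necessary Correction,\\
for an Adaptive Linearized Alternating Direction Multiplier Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang (arXiv:2404.11435) introduced a linearized ADMM with an adaptive proximal
coefficient and stated that its iterates always converge to a solution. As
printed, this theorem is false: we exhibit an exact cycle of period six. The
cause is one constant, the cap $\|B^TB\|$ on the safeguard for the coefficient.
With any cap above $\|B^TB\|/(2\varepsilon)$, where $\varepsilon$ is the
parameter of the acceptance test, we prove the full conclusion for all problems,
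parameters and starting points. The same proof covers the unchanged algorithm
under either of two properties that the original argument uses but that can fail.
It consists of two short lemmas and a passage to the limit. We also show that the
factor $1/(2\varepsilon)$ cannot be lowered.
\end{abstract}

\noindent\textbf{Keywords:} linearized ADMM, adaptive step size, global
convergence, counterexample.

\section{Introduction}

Consider the separable convex program
\begin{equation}\label{P}
\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b,\ x\in X,\ y\in Y\}.
\end{equation}
Here $\theta_1,\theta_2$ are proper closed convex functions,
$X\subseteq\mathbb R^{n_1}$ and $Y\subseteq\mathbb R^{n_2}$ are closed convex
sets, $b\in\mathbb R^m$, the matrix $A$ has full column rank, and $B\ne0$. We
assume that the Lagrangian has a saddle point, and we write $L=\|B^TB\|$. For
$\beta>0$, the augmented Lagrangian is
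\[
\mathcal L_\beta(x,y,\lambda)=\theta_1(x)+\theta_2(y)-\lambda^T(Ax+By-b)
+\tfrac\beta2\|Ax+By-b\|^2 .
\]

The alternating direction method of multipliers (ADMM) \cite{GM} minimizes
$\mathcal L_\beta$ in $x$, then in $y$, and then updates $\lambda$. Its linearized
version takes as second step
\[
y^{k+1}=\argmin_{y\in Y}\Big\{\mathcal L_\beta(x^{k+1},y,\lambda^k)
+\tfrac\beta2(y-y^k)^T(\delta_kI-B^TB)(y-y^k)\Big\}.
\]
The classical choice is a constant $\delta_k>L$. He, Ma and Yuan \cite{HMY}
lowered this bound to $0.75L$.

Variable proximal matrices are treated by Banert, Bo\c t and Csetnek
\cite[Theorem 15]{BBC}, who take them positive semidefinite and nonincreasing and
apply a variable metric Opial lemma. Gon\c calves, Melo and Alves \cite{GMA}
obtain rates from a variable metric hybrid proximal extragradient framework.
Adaptive rules for related methods appear in \cite{GLY,JSYR}. For Bregman operator
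splitting, Chen et al.\ \cite{BOSVS} start from a Barzilai--Borwein value,
backtrack, and raise a safeguard when the coefficient increases.

Wang \cite{W} applies a rule of the last kind to linearized ADMM, with the
safeguard capped at $C=L$. The matrix $\delta_kI-B^TB$ may then be indefinite. The
main result, \cite[Theorem 3.4]{W}, asserts convergence to a saddle point. The
argument given for it uses the two properties
\begin{equation}\label{two}
\sum_k\max\{0,\delta_k-\delta_{k-1}\}<\infty,
\qquad\qquad \delta_kI-\tfrac1{2\varepsilon}B^TB\succ0 .
\end{equation}
The first is asserted just before Theorem 3.3 of \cite{W}, and the second is a
hypothesis of Theorem 3.1 there. Neither follows from the algorithm. In fact
\emph{the theorem is false as printed, so it cannot be proved at its literal
strength}. We prove the following.
\begin{itemize}
\item If $C>L/(2\varepsilon)$, the full conclusion holds with no further
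hypothesis. If $C=L$, it holds under either one of the properties \eqref{two}
(Theorem~\ref{main}). The full column rank of $B$, assumed in \cite{W}, is not
needed.
\item If $C=L$, the method can cycle (Theorem~\ref{cycle}). For every choice of
the parameters and every ratio $1\le C/L<1/(2\varepsilon)$, it can be unbounded
(Theorem~\ref{sharp}).
\end{itemize}

The convergence proof is short because the acceptance test, read in the right
norm, is a relative error condition in the sense of Solodov and Svaiter \cite{SS}.
One identity then gives descent, and no cross term has to be estimated. Two lemmas
replace the four lemmas and three preparatory theorems of \cite[Section 3.2]{W}.
We use no matrix factorization, Young inequality, Robbins--Siegmund theorem or
variable metric convergence lemma. The ingredients are classical. The descent
computation is that of \cite{SS}, and the closing argument is Opial's \cite{O}.
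The plan of making the coefficient eventually monotone comes from \cite{BOSVS}. To
our knowledge, the counterexamples and the threshold for $C$ are new.

Section 2 fixes notation. Section 3 states the algorithm and proves convergence.
Section 4 contains the counterexamples, which the convergence proof does not use,
and Section 5 concludes.

\section{Preliminaries}

\subsection{Characterization of solutions}

Let $f$ equal $\theta_1$ on $X$ and $+\infty$ elsewhere, and define $g$ from
$\theta_2$ and $Y$ in the same way. A point $w^*=(x^*,y^*,\lambda^*)$ is a saddle
point exactly when
\begin{equation}\label{KKT}
A^T\lambda^*\in\partial f(x^*),\qquad B^T\lambda^*\in\partial g(y^*),\qquad
Ax^*+By^*=b .
\end{equation}
This is the variational inequality of \cite{W}, written with subgradients. Its
solution set is denoted by $\Omega^*$.

We use three textbook facts about a proper closed convex function $\phi$
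\cite[Sections 23--24]{R}. The map $\partial\phi$ is monotone. Its graph is
closed. If $z$ minimizes $\phi+q$ with $q$ convex and differentiable, then
$-\nabla q(z)\in\partial\phi(z)$.

\subsection{Some notation}

As in \cite{W}, put $w=(x,y,\lambda)$, $v=(y,\lambda)$ and
\[
\tilde\lambda^k=\lambda^k-\beta(Ax^{k+1}+By^k-b),\qquad
\tilde v^k=(y^{k+1},\tilde\lambda^k).
\]
The Euclidean norm is $\|\cdot\|$. We also use the norm
\[
\|v\|_k^2=\beta\delta_k\|y\|^2+\beta^{-1}\|\lambda\|^2
\]
and its inner product $\langle\cdot,\cdot\rangle_k$.

\section{Algorithm and convergence analysis}

\subsection{The algorithm}

Fix a finite cap $C\ge L$. For $C=L$, the following is Algorithm 1 of \cite{W},
run without a stopping rule.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1.} Adaptive linearized ADMM with cap $C$.
\smallskip\hrule\smallskip

\noindent\textbf{Step 0.} Take $\tau,\eta>1$, $\beta,\delta_{\min}>0$,
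$\varepsilon\in(0,\frac12)$ and $w^0\in X\times Y\times\mathbb R^m$. Put
$\delta_{-1}=\delta_0=0.75L$ and $k=0$.

\noindent\textbf{Step 1.} Compute
\begin{align*}
x^{k+1}&=\argmin_x\big\{f(x)-(\lambda^k)^TAx+\tfrac\beta2\|Ax+By^k-b\|^2\big\},\\
y^{k+1}&=\argmin_y\big\{g(y)-(\tilde\lambda^k)^TBy
          +\tfrac{\beta\delta_k}2\|y-y^k\|^2\big\},\\
\lambda^{k+1}&=\lambda^k-\beta(Ax^{k+1}+By^{k+1}-b).
\end{align*}

\noindent\textbf{Step 2.} Accept $\delta_k$ if $y^{k+1}=y^k$ or
\begin{equation}\label{test}
\|B(y^{k+1}-y^k)\|^2<2\varepsilon\delta_k\|y^{k+1}-y^k\|^2 .
\end{equation}
Otherwise multiply $\delta_k$ by $\tau$ and repeat Step 1.

\noindent\textbf{Step 3.} If $\delta_k>\delta_{k-1}$, multiply $\delta_{\min}$ by
$\eta$.

\noindent\textbf{Step 4.} Let $h_{k+1}=\|B(y^{k+1}-y^k)\|^2/\|y^{k+1}-y^k\|^2$ if
$y^{k+1}\ne y^k$, and $h_{k+1}=\delta_k$ otherwise. Take
\[
\delta_{k+1}=\max\{h_{k+1},\min\{\delta_{\min},C\}\}
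\]
as the next trial value, increase $k$ by one, and return to Step 1.
\smallskip\hrule\medskip

Both subproblems are strongly convex. Every value above $L/(2\varepsilon)$ is
accepted, so the backtracking ends. From now on $\delta_k$ denotes the accepted
value. By Step 4, $\inf_k\delta_k>0$. Raising the cap above $L$ has no effect on a
run until $\delta_{\min}$ has grown past $L$.

\subsection{Global convergence analysis}

The optimality conditions and the multiplier update in Step 1 read
\begin{equation}\label{opt}
\begin{gathered}
A^T\tilde\lambda^k\in\partial f(x^{k+1}),\qquad
B^T\tilde\lambda^k+\beta\delta_k(y^k-y^{k+1})\in\partial g(y^{k+1}),\\
Ax^{k+1}+By^{k+1}-b=\beta^{-1}(\lambda^k-\lambda^{k+1}).
\end{gathered}
\end{equation}

\begin{lemma}\label{descent}
For all $k\ge0$ and $w^*\in\Omega^*$,
\begin{align}
\|v^{k+1}-\tilde v^k\|_k^2&\le2\varepsilon\|v^k-\tilde v^k\|_k^2,\label{rel}\\
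\|v^{k+1}-v^*\|_k^2&\le\|v^k-v^*\|_k^2-(1-2\varepsilon)\|v^k-\tilde v^k\|_k^2.
\label{fejer}
\end{align}
\end{lemma}

\begin{proof}
Since $v^{k+1}-\tilde v^k=(0,\beta B(y^k-y^{k+1}))$, the left side of \eqref{rel}
is $\beta\|B(y^k-y^{k+1})\|^2$. By Step 2 this is at most
$2\varepsilon\beta\delta_k\|y^k-y^{k+1}\|^2$, which gives \eqref{rel}.

Apply the monotonicity of $\partial f$ and $\partial g$ to \eqref{opt} and
\eqref{KKT}, and add:
\[
(\tilde\lambda^k-\lambda^*)^T(Ax^{k+1}+By^{k+1}-b)
+\beta\delta_k(y^k-y^{k+1})^T(y^{k+1}-y^*)\ge0 .
\]
By the equation in \eqref{opt}, this says
$\langle v^k-v^{k+1},\tilde v^k-v^*\rangle_k\ge0$. Now \eqref{fejer} follows from
\eqref{rel} and the identity
\[
\|v^k-v^*\|_k^2-\|v^{k+1}-v^*\|_k^2
=\|v^k-\tilde v^k\|_k^2-\|v^{k+1}-\tilde v^k\|_k^2
+2\langle v^k-v^{k+1},\tilde v^k-v^*\rangle_k.\qedhere
\]
\end{proof}

\begin{lemma}\label{mono}
The sequence $\{\delta_k\}$ is eventually nonincreasing if any one of the
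following holds:
\begin{enumerate}
\item[(a)] $C>L/(2\varepsilon)$;
\item[(b)] $\max\{0,\delta_k-\delta_{k-1}\}\to0$;
\item[(c)] $\delta_kI-\frac1{2\varepsilon}B^TB\succ0$, that is,
$\delta_k>L/(2\varepsilon)$, for all large $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\delta_k$ increases infinitely often. By Steps 3 and 4, eventually
$\delta_{\min}\ge C$ and $\delta_k\ge C$. The quotient in Step 4 is at most
$L\le C$, so from then on each trial value is either $C$ or the last accepted
value. The value $C$ must occur, since otherwise $\delta_k$ would change only
through factors $\tau$ and would stop changing once above $L/(2\varepsilon)$.
After that occurrence,
\[
\delta_k\in\{C,\tau C,\dots,\tau^JC\},
\]
where $J\ge0$ is the least integer with $\tau^JC>L/(2\varepsilon)$. Under (a) or
(c), this forces $\delta_k=\tau^JC$ for large $k$, a contradiction. Also, each
increase is at least $(\tau-1)C$, which contradicts (b).
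\end{proof}

Condition (a) is the correction. Conditions (b) and (c) are weakened forms of the
two properties \eqref{two}, and they apply to the original cap $C=L$.

\begin{theorem}\label{main}
Under any one of (a), (b), (c), the sequence $\{w^k\}$ generated by Algorithm 1
converges to a point of $\Omega^*$.
\end{theorem}

\begin{proof}
By Lemma~\ref{mono} and $\inf_k\delta_k>0$, the norms $\|\cdot\|_k$ are eventually
nonincreasing in $k$ and uniformly equivalent to $\|\cdot\|$. Fix
$w^*\in\Omega^*$ and put $E_k=\|v^k-v^*\|_k^2$. For large $k$, \eqref{fejer} gives
\[
E_{k+1}\le E_k-(1-2\varepsilon)\|v^k-\tilde v^k\|_k^2 .
\]
Hence $\{v^k\}$ is bounded and $v^k-\tilde v^k\to0$. By \eqref{rel}, also
$v^{k+1}-\tilde v^k\to0$.

Take a subsequence along which $v^k$, and therefore $\tilde v^k$ and $v^{k+1}$,
tend to some $v^\infty$. Since $A$ has full column rank, the equation in
\eqref{opt} shows that $x^{k+1}$ tends to some $x^\infty$ along it. The graphs of
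$\partial f$ and $\partial g$ are closed, so \eqref{opt} becomes \eqref{KKT} in
the limit. Thus $w^\infty\in\Omega^*$.

Now choose $w^*=w^\infty$. Then $E_k$ is eventually nonincreasing and tends to $0$
along the subsequence, so $v^k\to v^\infty$. The equation in \eqref{opt} then
gives $x^k\to x^\infty$.
\end{proof}

\section{Counterexamples}

In both examples $A$ and $B$ have full column rank, $X$ and $Y$ are the whole
spaces, $b=0$, $\theta_2=0$ and $\Omega^*=\{0\}$. All assumptions of \cite{W} are
therefore met.

\subsection{A cycle of the original algorithm}

\begin{theorem}\label{cycle}
Let $\theta_1(x)=660|x_1|+553|x_2|$, $A=I_2$ and
$B=\operatorname{diag}(\sqrt7,\sqrt6)$. Run Algorithm 1 with $C=L=7$ and
\[
\beta=1,\quad\tau=6,\quad\eta=2,\quad\delta_{\min}=\tfrac72,\quad
\varepsilon=\tfrac{10}{21},\quad By^0=(-380,-292),\quad\lambda^0=(250,233).
\]
Then $v^{k+3}=-v^k\ne0$ for all $k\ge2$. In particular, Theorem 3.4 of \cite{W} is
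false.
\end{theorem}

\begin{proof}
The $x$-step is soft thresholding, so $\tilde\lambda^k=(\mu_1,\mu_2)$ is the
projection of $\lambda^k-By^k$ onto $[-660,660]\times[-553,553]$. Moreover
$y^{k+1}-y^k=B^T\tilde\lambda^k/\delta_k$. Hence
\[
By^{k+1}=By^k+e^k,\qquad\lambda^{k+1}=\tilde\lambda^k-e^k,\qquad
\text{where } e^k=(7\mu_1,6\mu_2)/\delta_k .
\]
The test \eqref{test} reads
$21(49\mu_1^2+36\mu_2^2)<20\delta_k(7\mu_1^2+6\mu_2^2)$. For
$\tilde\lambda^k\ne0$, it rejects $21/4$ and accepts $63/2$ and $42$. It accepts
$7$ exactly when $7\mu_1^2<12\mu_2^2$, that is, when
$|\mu_2/\mu_1|>\sqrt{7/12}=0.76\ldots$

At $k=0$ the trial value $21/4$ is rejected and $\delta_0=63/2>\delta_{-1}$. Step
3 raises $\delta_{\min}$ to $7$, so every later iteration starts from the trial
value $7$. The exact iterates are as follows.
\[
\begin{array}{c|c|c|c|c|c}
k&By^k&\lambda^k&\tilde\lambda^k&\delta_k&e^k\\\hline
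0&(-380,-292)&(250,233)&(630,525)&63/2&(140,100)\\
1&(-240,-192)&(490,425)&(660,553)&7&(660,474)\\
2&(420,282)&(0,79)&(-420,-203)&42&(-70,-29)\\
3&(350,253)&(-350,-174)&(-660,-427)&42&(-110,-61)\\
4&(240,192)&(-550,-366)&(-660,-553)&7&(-660,-474)\\
5&(-420,-282)&(0,-79)&&&
\end{array}
\]
The values of $\delta_k$ follow from $553/660>0.8$ and $203/420<427/660<0.7$.
Thus $v^5=-v^2$. For all $k\ge1$ the update $v^k\mapsto v^{k+1}$ is one and the
same odd map, and the claim follows.
\end{proof}

In this run $\delta_k$ jumps from $7$ to $42$ at every third step, so both
properties \eqref{two} fail.

\subsection{Sharpness of the cap}

The second example rests on the classical phenomenon of parametric resonance: an
oscillator can gain energy when one of its coefficients is switched periodically.
We first construct the oscillation, and then arrange for the test \eqref{test} to
do the switching.

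\begin{lemma}\label{res}
Let $\tau>1$. There are arbitrarily small $a>0$ for which one can find
$t_k\in\{1-a/\tau,\,1-a\}$, $k\ge0$, and two real solutions $\{\alpha_k\}$,
$\{\sigma_k\}$ of
\begin{equation}\label{rec}
z_{k+1}=t_k(2z_k-z_{k-1}),\qquad k\ge1,
\end{equation}
such that $\{\alpha_k\}$ is unbounded and, for all $k\ge0$:
\begin{enumerate}
\item[(i)] if $t_k=1-a/\tau$, then $\alpha_{k+1}\ne0$ and
$0\le\sigma_{k+1}/\alpha_{k+1}\le1$;
\item[(ii)] if $t_k=1-a$, then $\sigma_{k+1}\ne0$ and
$\alpha_{k+1}\sigma_{k+1}\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an integer $p\ge3$. For $\psi\in[\frac\pi{2p},\frac\pi p]$, define
$\varphi\in(0,\psi)$ by $\sin\psi=\sqrt\tau\sin\varphi$. The left side of
\begin{equation}\label{match}
\tan\varphi\cot p\varphi+\tan\psi\cot p\psi=0
\end{equation}
is positive at $\psi=\frac\pi{2p}$ and tends to $-\infty$ as
$\psi\uparrow\frac\pi p$. Choose a root $\psi$ in between. Then $\cot p\psi<0$, so
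$p\varphi<\pi/2$. Also $p\varphi\ge p\sin\psi/\sqrt\tau\ge1/\sqrt\tau$, because
$\sin\psi\ge2\psi/\pi$. Put
\[
a=\sin^2\psi,\qquad\omega=\frac{\tan\psi}{\tan\varphi}\ge\sqrt\tau,\qquad
\kappa=\omega\,\frac{\sin p\varphi}{\sin p\psi}.
\]
By \eqref{match},
\begin{equation}\label{kappa}
\kappa^2=\omega^2\sin^2p\varphi\,(1+\cot^2p\psi)
=\omega^2\sin^2p\varphi+\cos^2p\varphi
\ge1+(\tau-1)\sin^2(1/\sqrt\tau).
\end{equation}

Let $\{c_j\}_{j\in\mathbb Z}$ have period $2p$, with $c_j=\cos\varphi$ for
$0\le j<p$ and $c_j=\cos\psi$ for $p\le j<2p$. Put $t_j=c_j^2$. Define
\[
\nu_j=\frac{\sin j\varphi}{\sin p\varphi}\quad(0\le j\le p),\qquad
\nu_j=\frac{\sin(2p-j)\psi}{\sin p\psi}\quad(p\le j\le2p),
\]
and extend to $\mathbb Z$ by $\nu_{j+2p}=-\kappa\nu_j$. Then
\begin{equation}\label{sym}
\nu_{j+1}/c_j+\nu_{j-1}/c_{j-1}=2\nu_j\qquad(j\in\mathbb Z).
\end{equation}
It suffices to check this for $1\le j\le2p$. At $j=p$ it is \eqref{match}, at
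$j=2p$ it is the definition of $\kappa$, and elsewhere it is the addition formula
for the sine. Since $c_{p-1-j}=c_j$, the reflected sequence $\nu_{p-j}$ also
satisfies \eqref{sym}. Let $P_0=1$ and $P_k=c_0\cdots c_{k-1}$. Then
$\alpha_k=P_k\nu_k$ and $\sigma_k=P_k\nu_{p-k}$ solve \eqref{rec}.

For $1\le j\le p$ we have $\alpha_j>0$ and $\sigma_j\ge0$. For $p<j\le2p$ we have
$\alpha_j\ge0$ and $\sigma_j<0$. Increasing $j$ by $2p$ reverses both signs and
divides $\sigma_j/\alpha_j$, where defined, by $\kappa^2>1$. So (i) and (ii) hold
after $\{\sigma_k\}$ is multiplied by a small positive constant.

Finally, $|\alpha_{j+2p}|\ge\kappa\cos^{2p}(\pi/p)\,|\alpha_j|$. As $p\to\infty$
we have $a\to0$ and $\cos^{2p}(\pi/p)\to1$. By \eqref{kappa}, $\{\alpha_k\}$ is
therefore unbounded for all large $p$.
\end{proof}

\begin{theorem}\label{sharp}
Let $\tau,\eta,\beta,\delta_{\min},\varepsilon$ be any parameters allowed in Step
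0, and let $1\le\gamma<1/(2\varepsilon)$. There are an instance of \eqref{P} with
$\theta_1=\theta_2=0$ and a starting point for which Algorithm 1 with
$C=\gamma L$ generates an unbounded sequence.
\end{theorem}

\begin{proof}
Put $C=\delta_{\min}$ and $L=C/\gamma$. Take $a<2\varepsilon$ from
Lemma~\ref{res} and put $s=\sqrt{aC}$, so that $s^2<2\varepsilon C<L$. Let
\[
A=\begin{pmatrix}0\\0\\1\end{pmatrix},\qquad
B=\begin{pmatrix}s&0\\0&s\\ \sqrt{L-s^2}&0\end{pmatrix},\qquad
R(d)=\frac{\|Bd\|^2}{\|d\|^2}=s^2+\frac{(L-s^2)d_1^2}{d_1^2+d_2^2}.
\]
Then $\|B^TB\|=L$. Let $z^k$ consist of the first two entries of
$\lambda^k/\beta$, and put $d^k=z^k-sy^k$. The $x$-step makes the third entry of
$\tilde\lambda^k$ zero, so
\[
y^{k+1}-y^k=(s/\delta_k)\,d^k,\qquad
z^{k+1}=z^k-sy^{k+1}=(1-s^2/\delta_k)\,d^k .
\]
In particular, $d^k=2z^k-z^{k-1}$ for $k\ge1$. If $d^k\ne0$, a value $\delta$ is
accepted exactly when $R(d^k)<2\varepsilon\delta$, and the next iteration starts
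from the trial value $C$.

As $q$ grows from $0$ to $\infty$, $R(1,q)$ decreases from $L$ to $s^2$. Choose
$q>\rho>0$ with $R(1,q)=2\varepsilon C$ and $R(1,q-\rho)<2\varepsilon\tau C$. The
vectors $\zeta^k=(\alpha_k,\,q\alpha_k-\rho\sigma_k)$ solve \eqref{rec}, and they
are nonzero for $k\ge1$. In case (i) of the lemma,
$2\varepsilon C\le R(\zeta^{k+1})<2\varepsilon\tau C$. In case (ii),
$R(\zeta^{k+1})<2\varepsilon C$. So backtracking from $C$ in the direction
$\zeta^{k+1}$ ends at $\tau C$ in case (i) and at $C$ in case (ii). In both cases
the accepted value $\delta$ satisfies $1-s^2/\delta=t_k$.

Let $\bar\delta$ be the first of $0.75L,\,0.75L\tau,\dots$ that exceeds
$R(\zeta^1)/(2\varepsilon)$. Then $\bar\delta>s^2$. Start with $z^0=\zeta^0$, and
choose $y^0$ so that $d^0=\zeta^1/(1-s^2/\bar\delta)$. This gives
$\delta_0=\bar\delta$ and $z^1=\zeta^1$. If $z^{k-1}=\zeta^{k-1}$ and
$z^k=\zeta^k$, then $d^k=\zeta^{k+1}/t_k$, and so $z^{k+1}=t_kd^k=\zeta^{k+1}$. By
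induction $z^k=\zeta^k$ for all $k$, and this sequence is unbounded.
\end{proof}

\section{Conclusion}

The convergence theorem of \cite{W} fails for the cap $\|B^TB\|$, and no fixed
choice of the other parameters restores it. It holds in full for every cap above
$\|B^TB\|/(2\varepsilon)$: the acceptance test gives descent in the current norm,
and the larger cap makes these norms eventually nonincreasing. Two cases are not
decided here. One is the endpoint $C=\|B^TB\|/(2\varepsilon)$. The other is the
particular setting of the experiments in \cite{W}, where
$\delta_{\min}=0.05\|B^TB\|$ is scaled with the problem. For that setting,
Theorem~\ref{main} gives convergence once the cap is raised.

\end{document}
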